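# Tight Limits on Stepsize Growth in an Accelerated Linesearch Method with Predetermined Momentum

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We consider the accelerated linesearch method that Baghbadorani, Mohajerin Esfahani and Grammatico apply to smoothed semidefinite programs (SDPs), and ask how fast its non-increasing stepsize could be allowed to grow. For momentum $1-\alpha/k+\mathcal O(k^{-3/2})$ and growth factors $1+c/k$, we determine the worst-case error of the best of $T$ iterates, over smooth convex functions in arbitrary dimension. Its order is $T^{-\min\{2,\,2(\alpha-c)/3\}}$ for $c<\alpha$, $1/\log T$ for $c=\alpha$, and constant for $c>\alpha$. With Nesterov's momentum, non-increasing growth factors $1+\eta_k$ preserve the rate $T^{-2}$ if and only if $\eta_k$ is summable. Finally, for any constant growth factor above one and any momentum in $[0,1]$ tending to one, we construct a diagonal SDP on which the method stalls under every smoothing schedule below a given bound.**

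## I. INTRODUCTION

Data-driven control design leads to large semidefinite programs (SDPs), for which first-order methods are natural candidates. A standard approach replaces the largest eigenvalue by its soft-max approximation and runs an accelerated gradient method, reaching precision $\varepsilon$ in $\mathcal O(1/\varepsilon)$ iterations [1]. The prescribed stepsize is proportional to $\varepsilon$ and is often pessimistic.

Motivated by data-driven linear quadratic regulation (LQR), the authors of [2] use a linesearch instead. It returns the largest stepsize that passes a gradient test and does not exceed the previous stepsize, while the momentum is fixed in advance. The stepsize therefore need not shrink at every iteration, but it never recovers from a region of high curvature. A natural improvement would be to let it grow.

Monotone stepsizes also appear in [3], and several works relax them. One can recompute the momentum from the trial stepsize [4], [5], which moves the extrapolated point at each trial. With predetermined momentum, summable relative increases are allowed in [6], and polynomial growth is allowed for proximal steps under extra damping in [7]. These are sufficient conditions. To the best of our knowledge, matching lower bounds are not available.

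In this paper, we let the stepsize of [2] grow by a factor of at most $1+\eta_k$ at iteration $k$. For momentum close to $1-\alpha/k$ and $\eta_k=c/k$, we find the worst-case rate over smooth convex functions for all $\alpha>0$ and $c\ge0$. For the momentum of [2], where $\alpha=3$, the rate is $T^{-2+2c/3}$ when $c<3$, and the objective can tend to infinity on a Hilbert space when $c>3$. For this momentum and non-increasing $\eta_k$, summability is necessary and sufficient for the optimal rate.

The closest results concern constant stepsizes with $\alpha<3$. There the upper bound $\mathcal O(T^{-2\alpha/3})$ is known [8], [9], and it is attained in continuous time by a nonsmooth function [10]. Our upper bounds adapt these energy arguments. Our main contribution is the lower bounds, which hold for the discrete method, on smooth functions, at every iterate, and with the stepsizes that the linesearch itself selects.

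Next, we return to SDPs. A smoothing parameter that depends on the iterates is proposed as future work in [2]. We show that, for momentum tending to one, no such rule with a prescribed upper bound can make a constant growth factor above one safe.

Section II describes the method, Section III states the rates, and Section IV presents the semidefinite example. Section V concludes, and the proofs are in the Appendix.

**Notation**: $\mathbb S^n$ denotes the symmetric $n\times n$ matrices and $\lambda_1$ the largest eigenvalue. A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $a\asymp b$ if $a=\mathcal O(b)$ and $b=\mathcal O(a)$.

## II. SMOOTHING AND LINESEARCH

### A. Smoothed eigenvalue minimization

Given $G_0,\dots,G_d\in\mathbb S^n$ with $n\ge2$, consider the SDP

$$\min_{y\in\mathbb R^d}\ \varphi(y):=\lambda_1\big(G_0+\mathcal G^*(y)\big),\qquad \mathcal G^*(y)=\sum_{i=1}^d y_iG_i.\tag{1}$$

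Let $\|\mathcal G\|$ be the norm of $\mathcal G^*$ from the Euclidean to the spectral norm.

**Lemma 1 (Soft-max approximation)** [1] *For $\mu>0$, the function $f_\mu(y)=\mu\log\mathbf{Tr}\exp\big((G_0+\mathcal G^*(y))/\mu\big)$ is convex and $\|\mathcal G\|^2/\mu$-smooth, and $\varphi\le f_\mu\le\varphi+\mu\log n$.* ■

### B. Linesearch with growing stepsize

Let $f$ be smooth and convex. Fix momentum parameters $m_k\in[0,1]$ and growth allowances $\eta_k\ge0$. Starting from $x_1=y_1$ and $\zeta_0>0$, we iterate

$$\begin{cases}
\zeta_k=\max\big\{\zeta\le(1+\eta_k)\zeta_{k-1}\ \big|\\
\qquad\quad\langle\nabla f(x_k),\nabla f(x_k-\zeta\nabla f(x_k))\rangle\ge\frac12\|\nabla f(x_k)\|^2\big\},\\
y_{k+1}=x_k-\zeta_k\nabla f(x_k),\\
x_{k+1}=y_{k+1}+m_{k+1}(y_{k+1}-y_k).
\end{cases}\tag{Algorithm 1}$$

By convexity, the inner product in the test is non-increasing in $\zeta$.

Algorithm 2 of [2] is the case $\eta_k=0$ and $m_{k+1}=(\beta_k-1)/\beta_{k+1}$, where $\beta_0=0$ and $\beta_{k+1}=(1+\sqrt{1+4\beta_k^2})/2$. We do not use the stronger test of [2, Algorithm 3]. It forces a decrease of $\mu\log n$, so it admits no positive stepsize once $f_\mu(x_k)-\inf f_\mu<\mu\log n$.

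**Assumption 1 (Damping)** *For some $\alpha>0$, $m_k=1-\alpha/k+\mathcal O(k^{-3/2})$.* ■

The momentum of [2] has $\alpha=3$, since $\beta_{k+1}-\beta_k=\frac12+\mathcal O(1/k)$.

An *instance* consists of a convex $L$-smooth function $f$ on a Hilbert space with a minimizer $x^\star$ and minimum $f^\star$, a point $x_1$ with $\|x_1-x^\star\|\le R$, and a stepsize $\zeta_0\ge1/(2L)$. Taking the supremum over all finite-dimensional instances, we define

$$W_T=\sup\ \min_{1\le k\le T}\frac{f(y_k)-f^\star}{LR^2}.$$

### C. Smooth convex interpolation

Suppose that a value $F(u)$ and a gradient $G(u)$ are prescribed at each point of a subset $\mathcal E$ of a Hilbert space. The *gap* between two points is

$$B(u,u')=F(u)-F(u')-\langle G(u'),u-u'\rangle.$$

**Lemma 2 (Interpolation)** [11, Prop. 2.1, Th. 2.4] *The data extend to a convex $L$-smooth function on the whole space if and only if $B(u,u')\ge\frac1{2L}\|G(u)-G(u')\|^2$ for all $u,u'\in\mathcal E$.* ■

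For finite sets, see also [12].

## III. WORST-CASE RATES UNDER STEPSIZE GROWTH

### A. Main results

The constants in this section depend on the sequences $(m_k)$ and $(\eta_k)$, but not on $T$ or the dimension.

**Theorem 1 (Rates under polynomial growth)** *Let Assumption 1 hold and $\eta_k=c/k$ with $c\ge0$. Then, for $T\ge3$,*

$$W_T\asymp\begin{cases}
T^{-2}, & c\le\alpha-3,\\
T^{-2(\alpha-c)/3}, & \alpha-3<c<\alpha,\\
1/\log T, & c=\alpha,\\
1, & c>\alpha.
\end{cases}$$

*If $c<\alpha$, the upper bounds also hold for the last iterate. If $c>\alpha$, there is an instance on $\ell^2$ with $f(y_k)\to\infty$.* ■

Thus, for $c<\alpha$, a growth allowance $c/k$ has the same effect on the rate as lowering the damping from $\alpha$ to $\alpha-c$. At $\alpha=3$ there is no damping to spare, and even slower growth has a cost.

**Theorem 2 (Summability is necessary)** *Let Assumption 1 hold with $\alpha=3$, and let $(\eta_k)$ be non-increasing. Then $W_T=\mathcal O(T^{-2})$ if and only if $\sum_k\eta_k<\infty$. If the series diverges, there is an instance on $\ell^2$ with $k^2(f(y_k)-f^\star)\to\infty$.* ■

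On the positive side, the method of [2] tolerates polynomial growth of any degree once the damping is raised accordingly.

**Corollary 1 (SDP complexity)** *Let Assumption 1 hold and $\eta_k=c/k$ with $0\le c<\alpha$. Suppose that (1) has a solution within distance $R$ of $x_1$, and let $0<\varepsilon\le D:=\|\mathcal G\|R\sqrt{\log n}$. Run Algorithm 1 on $f_\mu$ with $\mu=\varepsilon/(2\log n)$ and $\zeta_0\ge\mu/(2\|\mathcal G\|^2)$. Then one of the first $\mathcal O\big((D/\varepsilon)^{\max\{1,\,3/(\alpha-c)\}}\big)$ iterates solves (1) to precision $\varepsilon$.* ■

**Remark 1 (Function-value test)** *Theorems 1 and 2 remain true if $\zeta_k$ is the largest $\zeta\le(1+\eta_k)\zeta_{k-1}$ that passes the test of [3], namely $f(x_k-\zeta\nabla f(x_k))\le f(x_k)-\frac\zeta2\|\nabla f(x_k)\|^2$.* ■

### B. The hard instances

Let $k_1=1$ and $k_{j+1}=k_j+2j^2$, so that $k_j=\frac23j^3+\mathcal O(j^2)$. We call the iterations $k_j\le k<k_{j+1}$ *stage* $j$.

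**Lemma 3 (Hard instances)** *Let Assumption 1 hold, and let $r_j=\mathcal O(1/j)$ satisfy $0\le r_j\le2j^2\eta_k$ whenever $k_j<k<k_{j+1}$. There are $\bar\kappa\in(0,\frac12]$, $J\in\mathbb N$ and $C\ge1$, depending only on $(m_k)$, $(\eta_k)$ and $(r_j)$, with the following property. For every non-decreasing sequence $\kappa_j\in(0,\bar\kappa]$, there is an instance on $\ell^2$ with $\zeta_0=1$, $L=R=C$ and $f^\star=0$, such that $f(y_k)\ge1$ for $k\le k_J$, and*

$$f(y_k)\ge\frac{\kappa_j}{C\,j^{2\alpha}}\exp\Big(\sum_{i=J}^{j-1}\big(\tfrac23-\kappa_{i+1}\big)r_i\Big)\tag{2}$$

*for $j\ge J$ and $k_j<k\le k_{j+1}$.* ■

In each stage, the iterates move away from the minimizer and come back along a new direction. The stepsize rises from $1$ to about $1+r_j$ during this excursion, which adds energy. It returns to $1$ at the end, when the objective accounts for only a fraction $\kappa_{j+1}$ of the energy, so little is lost. A second component of the function makes the linesearch choose exactly these stepsizes.

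## IV. A SEMIDEFINITE EXAMPLE

For a constant growth factor, an eigenvalue problem in three variables suffices.

**Theorem 3 (Failure under geometric growth)** *Let $m_k\in[0,1]$ tend to $1$, let $\eta_k=\eta>0$, and fix $\zeta_0,\bar\mu,M>0$. There exist $n$, diagonal matrices $G_0,\dots,G_3\in\mathbb S^n$ for which (1) has a solution, and $x_1\in\mathbb R^3$, with the following property. If iteration $k$ of Algorithm 1 uses $f=f_{\mu_k}$, for arbitrary $\mu_k\in(0,\bar\mu]$, then*

$$\varphi(y_k)-\min\varphi\ge M\bar\mu\log n\qquad\text{for all }k.$$

■

The instance is chosen before the sequence $(\mu_k)$, so state-dependent smoothing rules are covered. Since $M$ is arbitrary, the error is not explained by the smoothing bias.

The example is built on a cycle, an approach used for fixed stepsizes in [13], [14]. Let $Y_0,Y_1,Y_2\in\mathbb R^2$ be unit vectors with sum zero, indexed modulo 3, and let $X_i=2Y_i-Y_{i-1}$. We prescribe:

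- at $X_i$, the value $9/2$ and the gradient $g_i=X_i-Y_{i+1}=3Y_i$;
- at $Y_{i+1}$, the value $0$ and the gradient $\hat g_{i+1}=4Y_i+5Y_{i+1}$.

Then $\langle g_i,\hat g_{i+1}\rangle=\frac12\|g_i\|^2$, so the data describe a cycle with unit momentum and unit stepsize. The gaps $B(u,u')$ are as follows.

| $u'\backslash u$ | $Y_{i-1}$ | $Y_i$ | $Y_{i+1}$ | $X_{i-1}$ | $X_i$ | $X_{i+1}$ |
|---|---|---|---|---|---|---|
| $X_i$ | $9/2$ | $0$ | $9/2$ | $9$ | – | $27/2$ |
| $Y_{i+1}$ | $15/2$ | $3/2$ | – | $39/2$ | $0$ | $3$ |

Only the six zero gaps prevent a smooth convex function from fitting these data. Appendix D shows that an arbitrarily small change of one stepsize and of the triangle makes all six positive.

## V. CONCLUSION AND FUTURE WORK

With predetermined momentum, the worst-case cost of stepsize growth is a loss of damping. Among non-increasing allowances, the method of [2] keeps its rate on smooth convex functions exactly for the summable ones. An allowance $c/k$ requires $\alpha\ge c+3$, and a constant allowance can already fail on a diagonal SDP.

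The hard instances of Section III are general smooth convex functions whose dimension grows with $T$. We have not shown that the exponent of Corollary 1 is attained by soft-max functions, and our examples do not come from LQR data. Both questions are left open.

## APPENDIX

### A. Upper bounds in Theorems 1 and 2, and proof of Corollary 1

Take $x^\star=0$ and $\delta_k=f(y_k)-f(x^\star)$. The test holds for $\zeta\le1/(2L)$, so $\zeta_k\ge1/(2L)$ for all $k$. Convexity and the test give $f(y_{k+1})\le f(x_k)-\frac{\zeta_k}2\|\nabla f(x_k)\|^2$. Hence, for every $z$,

$$2\zeta_k\big(f(y_{k+1})-f(z)\big)\le\|x_k-z\|^2-\|y_{k+1}-z\|^2.\tag{3}$$

In particular, $2\zeta_1\delta_2+\|y_2\|^2\le R^2$.

*Case 1: $c\le\alpha-3$, or $\alpha=3$ with summable $\eta_k$.* As in [15], let $\tau_k=\sum_{i\ge k}\prod_{l=k+1}^im_l$. The product equals $(k/i)^\alpha(1+\mathcal O(k^{-1/2}))$ for large $k$. Therefore

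$$\tau_{k-1}=1+m_k\tau_k,\qquad1/\tau_k=(\alpha-1)/k+\mathcal O(k^{-3/2}).$$

Define $u_k=\tau_kx_k-(\tau_k-1)y_k$, so that $u_{k+1}=\tau_ky_{k+1}-(\tau_k-1)y_k$, and let $E_k=2\zeta_{k-1}\tau_{k-1}^2\delta_k+\|u_k\|^2$. Applying (3) with $z=(1-1/\tau_k)y_k$, multiplying by $\tau_k^2$ and using convexity, we obtain

$$E_{k+1}\le\max\Big\{1,\ (1+\eta_k)\frac{1-1/\tau_k}{(m_k+1/\tau_k)^2}\Big\}E_k.$$

The fraction equals $1+(3-\alpha)/k+\mathcal O(k^{-3/2})$, so the product of these factors is bounded. Since $E_2=\mathcal O(R^2)$, we get $\delta_k=\mathcal O(LR^2/k^2)$.

*Case 2: $\alpha-3<c\le\alpha$.* For $k\ge2$, set

$$\Phi_k=2\zeta_{k-1}\delta_k,\qquad V_k=\|y_k-y_{k-1}\|^2,\qquad N_k=\|y_k\|^2,$$

$$U_k=\Phi_k+N_k-N_{k-1},\qquad S_k=2\big((1+c/k)\zeta_{k-1}-\zeta_k\big)\delta_k\ge0.$$

Inequality (3) with $z=y_k$ and $z=0$, together with $\Phi_{k+1}\ge0$, gives

$$\begin{aligned}
\Phi_{k+1}+V_{k+1}+S_k&\le(1+c/k)\Phi_k+m_k^2V_k,\\
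U_{k+1}&\le m_k(U_k-\Phi_k)+m_k(1+m_k)V_k,\\
N_{k+1}&\le N_k+U_{k+1}.
\end{aligned}\tag{4}$$

Let $\nu=\frac23(\alpha-c)\in[0,2)$, $a=\nu+c>0$ and $b=a(\alpha+1-\nu)$. Adapting the energy of [8], [9], we define

$$Q_k=\Phi_k+V_k+\frac akU_k+\frac b{k^2}N_k.$$

We have $|U_k|\le\Phi_k+V_k+2\sqrt{V_kN_k}$, and $b>a^2$ because $\nu<2$. Thus $Q_k\asymp\Phi_k+V_k+N_k/k^2$ and $|U_k|/k=\mathcal O(Q_k)$ for all $k\ge k_0$, where $k_0$ does not depend on the instance. Finitely many uses of (4) give $Q_{k_0}=\mathcal O(R^2)$.

Substitute (4) into $Q_{k+1}+S_k$. Up to errors $\mathcal O(k^{-3/2})$, the four terms of $Q_k$ are multiplied by

$$1+\frac{c-a}k,\qquad1+\frac{2a-2\alpha}k,\qquad1+\frac{b/a-\alpha-1}k,\qquad1-\frac2k.$$

The first three factors equal $1-\nu/k$, and the fourth is smaller. Hence

$$Q_{k+1}+S_k\le\big(1-\nu/k+\mathcal O(k^{-3/2})\big)Q_k.\tag{5}$$

It follows that $Q_k=\mathcal O(R^2k^{-\nu})$ and $\delta_k=\mathcal O(LR^2k^{-\nu})$.

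If $c=\alpha$, then (5) also gives $\sum_{k\ge k_0}S_k=\mathcal O(R^2)$. With $\underline\delta=\min_{k\le T}\delta_k$ and $T>k_0$, telescoping the stepsizes yields

$$\Phi_T+\sum_{k=k_0}^{T-1}S_k\ge2\underline\delta\sum_{k=k_0}^{T-1}\frac{c\,\zeta_{k-1}}k\ge\frac{c\,\underline\delta}L\log\frac T{k_0}.$$

The left side is $\mathcal O(R^2)$, so $W_T=\mathcal O(1/\log T)$. The bound $W_T\le\frac12$ always holds, which covers $c>\alpha$ and small $T$.

For Corollary 1, let $x^\star$ solve (1). The arguments above use the optimality of $x^\star$ only through $\delta_k\ge0$. If some $\delta_k$ with $k\le T$ is negative, then $y_k$ is already $\varepsilon/2$-optimal by Lemma 1. Otherwise the bounds apply with $LR^2=2D^2/\varepsilon$, and they give $\delta_T\le\varepsilon/2$ for $T$ of the stated order. ■

### B. Proof of Lemma 3

We take $\theta=\bar\kappa+1/J$ sufficiently small. In Steps 1–4, the constants in $\mathcal O(\cdot)$ depend only on $(m_k)$ and $(r_j)$. In stage $j\ge J$, write $k=k_j+i$ and $s=i/j^2$, and prescribe

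$$\zeta_k=1+r_js/2<2,\qquad0\le i<2j^2.$$

These stepsizes respect the growth constraint.

*Step 1: The trajectory.* We use the gradient $g_k=a_j$ for $i<j^2$ and $g_k=b_j$ for $i\ge j^2$, with $a_j,b_j$ to be determined. In terms of $v_k=x_k-y_k$, $z_k=(x_k+y_k)/2$ and $d_k=y_{k+1}-y_k$, the updates read

$$d_k=v_k-\zeta_kg_k,\qquad v_{k+1}=m_{k+1}d_k,\qquad z_{k+1}-z_k=d_k+\tfrac12(v_{k+1}-v_k).\tag{6}$$

Choose mutually orthogonal planes $\Pi_j$, $j\ge J$. We require $v_{k_j}=p_j$ and $z_{k_j}=j^2q_j$, for vectors $p_j,q_j\in\Pi_j$ chosen below.

Within stage $j$, the stepsizes and all products of consecutive momentum parameters are $1+\mathcal O(1/j)$. Write $\simeq$ for an identity between linear combinations that becomes exact after each coefficient is changed by $\mathcal O(1/j)$, independently of the vectors. Summing (6), the conditions at $k_{j+1}$ become

$$p_{j+1}\simeq p_j-j^2a_j-j^2b_j,\qquad q_{j+1}\simeq q_j+2p_j-\tfrac32j^2a_j-\tfrac12j^2b_j.$$

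For large $J$, this system for $(j^2a_j,j^2b_j)$ has the unique solution

$$\begin{aligned}
j^2a_j&\simeq\tfrac32p_j+q_j+\tfrac12p_{j+1}-q_{j+1},\\
j^2b_j&\simeq-\tfrac12p_j-q_j-\tfrac32p_{j+1}+q_{j+1}.
\end{aligned}\tag{7}$$

For $0\le s\le1$, we then have

$$\begin{aligned}
j^{-2}z_k&\simeq(s-\tfrac34s^2)p_j+(1-\tfrac12s^2)q_j-\tfrac14s^2p_{j+1}+\tfrac12s^2q_{j+1},\\
v_k,\ z_{k+1}-z_k&\simeq(1-\tfrac32s)p_j-sq_j-\tfrac12sp_{j+1}+sq_{j+1}.
\end{aligned}\tag{8}$$

The formulas for $1\le s\le2$ follow by time reversal. It replaces $s$ by $2-s$, exchanges $(p_j,q_j,a_j)$ with $(-p_{j+1},q_{j+1},b_j)$, and reverses velocities.

We choose $p_j,q_j$ so that consecutive gradients define linear functions that agree where the gradient switches:

$$\langle a_j-b_{j-1},z_{k_j}\rangle=0\quad(j>J),\qquad\langle a_j-b_j,z_{k_j+j^2}\rangle=0\quad(j\ge J).\tag{9}$$

By (7), the component of $j^2(a_j-b_{j-1})$ in $\Pi_j$ is $(3+\mathcal O(1/j))p_j+\mathcal O(1/j)q_j$. The first condition therefore reads $\langle p_j,q_j\rangle=\sigma_j\|q_j\|^2$, for a given number $\sigma_j=\mathcal O(1/j)$. We also impose it at $j=J$, with $\sigma_J=0$. Then

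$$P_j:=\langle a_j,z_{k_j}\rangle=\pi_j\|q_j\|^2$$

for a given number $\pi_j=1+\mathcal O(1/j)$. For $H_j>0$, set

$$\|p_j\|^2=2(1-\kappa_j)H_j,\qquad\|q_j\|^2=\kappa_jH_j/\pi_j.$$

These norms are compatible with the required inner product when $J$ is large. They give $P_j=\kappa_jH_j$ and $H_j=P_j+\frac12\|p_j\|^2$.

By (7) and (8), the second condition in (9) becomes $(1+\mathcal O(1/j))H_j=(1+\mathcal O(1/j))H_{j+1}$, with factors independent of $H_j,H_{j+1}$. Starting from $H_J=1$, it defines $H_{j+1}=(1+\mathcal O(1/j))H_j>0$. This fixes the trajectory. Throughout stage $j$,

$$\|g_k\|^2=\frac{5H_j}{j^4}(1+\mathcal O(\theta)),\qquad\|v_{k+1}-v_k\|=\mathcal O\big(\sqrt{H_j}/j^2\big).\tag{10}$$

*Step 2: Growth of $H_j$.* All sums in this step run over stage $j$. By (9), $\sum\langle g_k,z_{k+1}-z_k\rangle=P_{j+1}-P_j$. Hence (6) and (10) give

$$P_{j+1}-P_j=\sum\langle g_k,d_k\rangle+\mathcal O(H_j/j^2).$$

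Let $K_k=\frac12\|v_k\|^2$. We have $2\zeta_k\langle g_k,d_k\rangle=\|v_k\|^2-\|d_k\|^2-\zeta_k^2\|g_k\|^2$ and $m_{k+1}^{-2}=1+3\alpha/j^3+\mathcal O(j^{-4})$. Therefore

$$\langle g_k,d_k\rangle=\frac{K_k-K_{k+1}}{\zeta_k}-\frac{3\alpha}{j^3}K_{k+1}+\mathcal O(H_j/j^4).$$

Inside the stage, $1/\zeta_k$ starts at $1$, has increments $-r_j/(2j^2)+\mathcal O(j^{-4})$, and ends at $1-r_j+\mathcal O(j^{-2})$. Let $\bar K$ be the mean of $K_k$ over the stage. Summation by parts yields

$$P_{j+1}-P_j=\tfrac12\|p_j\|^2-\tfrac12(1-r_j)\|p_{j+1}\|^2-(r_j+6\alpha/j)\bar K+\mathcal O(H_j/j^2).$$

Integrating the squared velocity in (8) over both halves gives

$$\begin{aligned}
\bar K&=\tfrac1{12}\big(\|p_j\|^2+\|p_{j+1}\|^2\big)+\tfrac16\big(\|q_j\|^2+\|q_{j+1}\|^2\big)+\mathcal O(H_j/j)\\
&=\tfrac13H_j+\mathcal O(H_j/j).
\end{aligned}$$

Combining the last two displays, we obtain

$$\frac{H_{j+1}}{H_j}=1+\big(\tfrac23-\kappa_{j+1}\big)r_j-\frac{2\alpha}j+\mathcal O(j^{-2}).\tag{11}$$

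*Step 3: A function with these gradients.* Let $\mathcal A=\{0\}\cup\{a_j,b_j:j\ge J\}$, and let $\mathcal K$ be its closed convex hull. We use the Moreau envelope of a support function, as is done for gradient descent in [16]:

$$f_1(x)=\max_{g\in\mathcal K}\ \langle g,x\rangle-\tfrac12\|g\|^2.$$

This function is convex and $1$-smooth, its gradient is the projection onto $\mathcal K$, and $f_1\ge f_1(0)=0$. We claim that, in stage $j$,

$$\nabla f_1(x_k-\zeta g_k)=g_k,\qquad f_1(x_k-\zeta g_k)\ge\min\{P_j,P_{j+1}\}\qquad(0\le\zeta\le2).\tag{12}$$

By time reversal, it suffices to treat the first half of the stage. For $g\in\mathcal A\setminus\{a_j\}$, let $D_g(i)=\langle a_j-g,z_{k_j+i}\rangle$. Equations (7) and (8) give

$$D_g(i+1)-D_g(i)=\frac{2H_j}{j^2}\big(\phi_g'(s)+\mathcal O(\theta)\big),$$

with the following polynomials and initial values. The rows with index $j-1$ are absent when $j=J$.

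| $g$ | $\phi_g(s)$ | $D_g(0)$ |
|---|---|---|
| $a_{j-1}$ | $s-\frac78s^2$ | $(2+\mathcal O(1/j))P_j$ |
| $b_{j-1}$ | $3s-\frac{19}8s^2$ | $0$ |
| $b_j$ | $2s-2s^2$ | $(2+\mathcal O(1/j))P_j$ |
| $a_{j+1}$ | $\frac32s-\frac78s^2$ | $P_j$ |
| $b_{j+1}$ | $\frac32s-\frac{11}8s^2$ | $P_j$ |
| all others | $\frac32s-\frac54s^2$ | $P_j$ |

For $g\ne b_j$ we have $\phi_g(s)\ge s/8$ on $[0,1]$. Summing the increments gives $D_g(i)\ge D_g(0)+H_js/8$ for small $\theta$. For $g=b_j$, we also know that $D_g(j^2)=0$ by (9). Summing from the nearer endpoint gives $D_g(i)\ge H_j\min\{s,1-s\}$.

The point $x=x_k-\zeta a_j$ differs from $(z_k+z_{k+1})/2$ by a vector in $\Pi_j\oplus\Pi_{j+1}$ of norm $\mathcal O(\sqrt{H_j}/j^2)$. Consequently,

$$\langle a_j-g,\,x-a_j\rangle=\frac{D_g(i)+D_g(i+1)}2+\mathcal O\Big(\frac{H_j}{j^4}\Big)\ge\frac{H_j}{16j^2}-\mathcal O\Big(\frac{H_j}{j^4}\Big)>0.$$

Thus $a_j$ is the projection of $x$ onto $\mathcal K$. The bound for $g=0$, where $D_0(0)=P_j$, also gives $f_1(x)=\langle a_j,x\rangle-\frac12\|a_j\|^2\ge P_j$. This proves (12).

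*Step 4: Forcing the linesearch.* In a second Hilbert space, take orthonormal vectors $e_k$, $k\ge k_J-1$. Let $\rho_k=\|g_k\|/\sqrt8$ for $k\ge k_J$, and $\rho_{k_J-1}=\rho_{k_J}$. By (10), $\rho_{k+1}/\rho_k=1+\mathcal O(\theta)$. Define

$$\tilde y_k=\rho_ke_k,\qquad\tilde x_k=\tilde y_k+m_k(\tilde y_k-\tilde y_{k-1}),\qquad h_k=(\tilde x_k-\tilde y_{k+1})/\zeta_k.$$

Up to errors of norm $\mathcal O(\theta\rho_k)$, we have $\tilde x_k=\rho_k(2e_k-e_{k-1})$ and $h_k=\tilde x_k-\rho_ke_{k+1}$. Define $\gamma_k$ by

$$\|g_k\|^2+\gamma_k\langle h_k,\tilde y_{k+1}\rangle=\tfrac12\big(\|g_k\|^2+\|h_k\|^2\big).\tag{13}$$

After division by $\rho_k^2$, this equation is a perturbation of $8-\gamma_k=7$. Hence $\gamma_k=1+\mathcal O(\theta)$.

On $\mathcal E=\{0\}\cup\{\tilde x_k,\tilde y_{k+1}:k\ge k_J\}$, prescribe the values $\frac12\|u\|^2$ and the gradients

$$G(0)=0,\qquad G(\tilde x_k)=h_k,\qquad G(\tilde y_{k+1})=\gamma_k\tilde y_{k+1}.$$

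The cosine between distinct nonzero points of $\mathcal E$ is at most $2/\sqrt5+\mathcal O(\theta)$. For $u\ne u'$, both $\|u\|+\|u'\|$ and $\|G(u)-G(u')\|$ are therefore $\mathcal O(\|u-u'\|)$. Moreover,

$$B(u,u')=\tfrac12\|u-u'\|^2+\langle u'-G(u'),u-u'\rangle.$$

The last term is $\mathcal O(\theta)\|u-u'\|^2$, plus $\rho_k\langle e_{k+1},u\rangle$ when $u'=\tilde x_k$. This extra term is negative only for $u=\tilde x_{k+2}$, where it equals $-(\frac1{10}+\mathcal O(\theta))\|u-u'\|^2$. Thus $B(u,u')\ge\frac13\|u-u'\|^2$.

Subtract $\frac16\|u\|^2$ from the data, apply Lemma 2, and add it back. This gives a strongly convex, $\mathcal O(1)$-smooth function $f_2\ge f_2(0)=0$ that fits the data.

Let $F(x,\tilde x)=f_1(x)+f_2(\tilde x)$, with smoothness constant $L_1=\mathcal O(1)$. At $(x_k,\tilde x_k)$, the test holds with equality at $\zeta_k$, by (12) and (13). Its left side is strictly decreasing in $\zeta$, because $f_2$ is strongly convex and $h_k\ne0$. The linesearch therefore returns exactly $\zeta_k$.

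*Step 5: Starting from rest.* Let $(\bar y,\bar x)$ be the state required at iteration $k_J$ in the product space. For $k<k_J$, take the maximal stepsizes $\zeta_k=(1+\eta_k)\zeta_{k-1}\ge1$. With these stepsizes and a constant gradient $\Gamma$, the points $y_1,x_1,y_2,x_2,\dots$ move monotonically along $-\Gamma$. Moreover, $x_{k_J}-y_{k_J}=-\Delta\Gamma$, where $\Delta>0$ does not depend on $\Gamma$.

Add a scalar coordinate $t$ and, for $\omega>0$, let

$$\ell(u,t)=\langle\bar y-\bar x,u\rangle/\Delta+\omega t,\qquad\Gamma=\nabla\ell.\tag{14}$$

Choose $x_1$ so that the run on $\ell$ reaches

$$y_{k_J}=(\bar y,\ \omega\Delta/2),\qquad x_{k_J}=(\bar x,\ -\omega\Delta/2).\tag{15}$$

Let $\mathcal E_0$ be the finite set of points visited before $x_{k_J}$. Their $u$-components do not depend on $\omega$, and their $t$-components are at least $\omega\Delta/2$.

From $x_{k_J}$ on, we follow the trajectory of Step 4 with zero gradient in $t$, so that $t\le-\omega\Delta/2$. The term $\langle\bar y-\bar x,u\rangle$ is bounded on the search segments $0\le\zeta\le2$, because it vanishes after stage $J$. For large $\omega$, we thus have $\ell\ge F+1$ on $\mathcal E_0$, while all these segments lie in $\mathcal E_1=\{\ell\le-1\}$. Here $F$ is extended as a constant in $t$.

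Prescribe the values and gradients of $\ell$ on $\mathcal E_0$ and those of $F$ on $\mathcal E_1$. For $w_0\in\mathcal E_0$ and $w_1\in\mathcal E_1$,

$$\begin{aligned}
B(w_1,w_0)&=F(w_1)-\ell(w_1)\ge1+\tfrac1{2L_1}\|\nabla F(w_1)\|^2,\\
B(w_0,w_1)&\ge1+\tfrac1{2L_1}\|\nabla F(w_0)-\nabla F(w_1)\|^2.
\end{aligned}$$

Since $\mathcal E_0$ is finite, both gaps are at least $\frac1{2L}\|\Gamma-\nabla F(w_1)\|^2$ for a sufficiently large $L\ge L_1$. Lemma 2 yields a convex $L$-smooth extension $f$.

At $(0,-1/\omega)\in\mathcal E_1$, both $f$ and $\nabla f$ vanish, so $f^\star=0$. The test accepts the maximal stepsizes for $k<k_J$, and Step 4 applies afterwards. Algorithm 1 on $f$ therefore follows the constructed trajectory. As $H_J=1$, the quantities $\omega$, $L$ and $R$ are bounded independently of $(\kappa_j)$.

Finally, $f\ge1$ on $\mathcal E_0$, and (12) gives $f(y_k)\ge\kappa_jH_j/2$ for $k_j<k\le k_{j+1}$. Multiplying the ratios (11) proves (2). ■

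### C. Lower bounds in Theorems 1 and 2, and proof of Remark 1

Restricting an instance on $\ell^2$ to the span of $x_1$, $x^\star$ and $\nabla f(x_1),\dots,\nabla f(x_T)$ leaves the first $T$ iterations unchanged. Hence Lemma 3 gives lower bounds on $W_T$.

For Theorem 1, take $r_j=2j^2c/k_{j+1}=3c/j+\mathcal O(j^{-2})$. Let $j_T\asymp T^{1/3}$ be the least $j\ge J$ with $k_{j+1}\ge T$. The right side of (2) has order

$$\kappa_j\,j^{-2(\alpha-c)}\exp\Big(-3c\sum_{i=J}^{j-1}\frac{\kappa_{i+1}}i\Big).\tag{16}$$

- If $c<\alpha$, take $\kappa_j=\bar\kappa\min\{1,(j/j_T)^{2(\alpha-c)}\}$. For $j\le j_T$ the sum is bounded, so (16) has order $T^{-2(\alpha-c)/3}$.
- If $c=\alpha$, take $\kappa_j=\bar\kappa/\log T$. For $j\le j_T$ the sum is again bounded, so (16) has order $1/\log T$.
- If $c>\alpha$, take a constant $\kappa_j=\kappa\le\bar\kappa$ with $3c\kappa<2(c-\alpha)$. Then (16) tends to infinity.

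The bound $W_T=\Omega(T^{-2})$ is classical. By [17, Th. 2.1.7 and its proof], there is a convex $L$-smooth quadratic on $\mathbb R^{2T+1}$ with the following two properties, for $x_1=0$. At points supported on the first $k$ coordinates, its gradient is supported on the first $k+1$. Every point supported on the first $T$ coordinates has error at least $3LR^2/(32(T+1)^2)$. This applies to $y_1,\dots,y_T$ and completes Theorem 1.

For Theorem 2, suppose that $\sum\eta_k=\infty$, and let $\bar\eta_k=\min\{\eta_k,1/k\}$. Cauchy condensation gives $\sum_i\min\{2^i\eta_{2^i},1\}=\infty$, and hence $\sum\bar\eta_k=\infty$. Take $r_j=2j^2\bar\eta_{k_{j+1}}=\mathcal O(1/j)$. By monotonicity, $4r_j$ is at least the sum of $\bar\eta_k$ over stage $j+1$, so $\sum r_j=\infty$. With $\kappa_j=\bar\kappa\le\frac12$ and $j^6\asymp k^2$, (2) gives $k^2f(y_k)\to\infty$. Since every $f(y_k)$ is positive, also $T^2W_T\to\infty$.

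For Remark 1, inequality (3) and the bound $\zeta_k\ge1/(2L)$ still hold, so Appendix A is unchanged. In Step 4, take $\rho_k=\|g_k\|/\sqrt2$ and $\gamma_k=1$, and replace the value at $\tilde x_k$ by

$$\tfrac12\|\tilde y_{k+1}\|^2+\tfrac{\zeta_k}2\big(\|h_k\|^2-\|g_k\|^2\big)=\tfrac12\|\tilde x_k\|^2+\mathcal O(\theta\rho_k^2).$$

This adds $\mathcal O(\theta)\|u-u'\|^2$ to the gaps, so the interpolation still applies. The function-value test now holds with equality at $\zeta_k$. It holds strictly for small positive $\zeta$, so by convexity it fails for $\zeta>\zeta_k$. The other steps are unchanged. ■

### D. Proof of Theorem 3

*Step 1: Positive gaps.* Slightly perturb the triangle of Section IV so that $\|Y_1-Y_0\|>\|Y_0-Y_2\|$. Take stepsizes $Z_1=Z_2=1$ and $Z_0\in(1,1+\eta)$ close to $1$. Let $X_i=2Y_i-Y_{i-1}$ and $g_i=(X_i-Y_{i+1})/Z_i$. Rescale $\hat g_{i+1}$ so that $\langle g_i,\hat g_{i+1}\rangle=\frac12\|g_i\|^2$. For any choice of the six values,

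$$\sum_{i=0}^2\big(B(Y_i,X_i)+B(X_i,Y_{i+1})\big)=\sum_{i=0}^2\frac{\|Y_i-Y_{i-1}\|^2-\|Y_{i+1}-Y_i\|^2}{2Z_i}.$$

The right side equals $\frac12(1-1/Z_0)(\|Y_1-Y_0\|^2-\|Y_0-Y_2\|^2)>0$. These six gaps form a closed chain through the six points. Keeping the value $0$ at $Y_0$, we can thus choose the other five values to make the six gaps equal, and hence positive. The values depend continuously on the perturbation, so the remaining gaps stay positive.

*Step 2: A stable cycle.* At each of the six points, take the quadratic with the prescribed value and gradient, and with Hessian $I/Z_i$ at $X_i$ and $50I$ at $Y_i$. Let $\chi$ be the supremum of the constant $-1$ and of the tangents to each quadratic at points within distance $r\le1$ of its base point.

Since all gaps are positive, for small $r$ the function $\chi$ agrees with each quadratic on its disc. We may also assume that the tangent at each centre exceeds $-\frac12$ on its disc. The tangents of Section IV all equal $-3$ at the origin, so $\min\chi=\chi(0)=-1$.

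Fix a small $\delta\le r/8$ with $(1+\eta)(Z_i-\delta/8)\ge Z_{i+1}+\delta/8$ for all $i$. Let $\|x-X_i\|\le4\delta$ and $g=\nabla\chi(x)=(x-Y_{i+1})/Z_i$, so that $2\le\|g\|\le4$. For $|\zeta-Z_i|\le\delta/8$, the point $x-\zeta g$ lies within $\delta/2$ of $Y_{i+1}$, and

$$\langle g,\nabla\chi(x-\zeta g)\rangle-\tfrac12\|g\|^2=\big(\langle g,\hat g_{i+1}\rangle-\tfrac12\|g\|^2\big)-50(\zeta-Z_i)\|g\|^2.\tag{17}$$

The first term on the right vanishes at $g=g_i$. Its absolute value is at most $20\delta$, because $\|g-g_i\|\le4\delta$ and $\|\hat g_{i+1}-g_i\|$ is close to $\sqrt{21}<5$. Thus (17) is at least $5\delta$ at $\zeta=Z_i-\delta/8$ and at most $-5\delta$ at $\zeta=Z_i+\delta/8$.

*Step 3: The SDP.* Choose $k_0\ge2$ with $\zeta_0(1+\eta)^{k_0}\ge2$ and $1-m_k\le\delta/2$ for all $k\ge k_0$. Define $\ell$ and $x_1\in\mathbb R^3$ by (14) and (15), with $k_0$ in place of $k_J$, stepsizes $\zeta_0(1+\eta)^k$, and $(\bar y,\bar x)=(Y_{k_0},X_{k_0})$. Put $t_0=-\omega\Delta/2$. For large $\omega$, we have $\ell\ge\chi+1$ at the points preceding $x_{k_0}$, and $\ell\le-1$ on

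$$\Omega=\{(u,t):u\text{ lies in one of the six discs},\ t\le t_0+2\}.$$

Let $\varphi$ be the maximum of $\ell$, the constant $-1$, and finitely many of the tangents defining $\chi$, including those at the centres. Then $\varphi$ has the form (1) with diagonal matrices, and it attains its minimum $-1$.

Given $\epsilon>0$, take enough tangents and then $\mu_0$ small enough that $|f_\mu-\chi|\le\epsilon$ on $\Omega$ for all $\mu\le\mu_0$. Consider points with $u$ within $r/2$ of a centre and $t\le t_0+1$. There, convexity and a difference quotient of length $h\le r/2$ give

$$\|\nabla f_\mu(u,t)-(\nabla\chi(u),0)\|\le25h+2\epsilon/h.$$

This bound can be made as small as we wish. We make it small enough that, for $f_\mu$, the two signs found in (17) persist and the $u$-components of the trial points stay within $\delta$ of $Y_{i+1}$.

*Step 4: The run.* As $\mu\to0$, $\nabla f_\mu$ tends to $\nabla\ell$ uniformly near the finitely many points preceding $x_{k_0}$. For small $\mu_0$ and any $\mu_k\le\mu_0$, the initial iterations therefore accept the maximal stepsizes and stay arbitrarily close to the run on $\ell$. In particular, they have $\varphi(y_k)\ge-\frac12$. With superscripts denoting components, at $k=k_0$ we have

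$$\|y_k^u-Y_k\|\le\delta,\quad\|x_k^u-X_k\|\le4\delta,\quad x_k^t\le t_0+1,\quad(1+\eta)\zeta_{k-1}\ge Z_k+\delta/8.\tag{18}$$

Suppose that (18) holds at some $k\ge k_0$. The two signs and the monotonicity of the test give $|\zeta_k-Z_k|\le\delta/8$, and hence $\|y_{k+1}^u-Y_{k+1}\|\le\delta$. It follows that

$$\|x_{k+1}^u-X_{k+1}\|\le3\delta+2(1-m_{k+1})\le4\delta.$$

The $t$-components never increase, because $\partial_tf_\mu\ge0$ and $m_k\ge0$. The last condition in (18) is preserved by the choice of $\delta$. Thus (18) holds for all $k\ge k_0$, and $\varphi(y_k)-\min\varphi\ge\frac12$ for all $k$.

Finally, decrease $\mu_0$ so that $M\mu_0\log n\le\frac12$, and let $\sigma=\sqrt{\bar\mu/\mu_0}$. Replace $\varphi$ by $\sigma^2\varphi(\cdot/\sigma)$ and $x_1$ by $\sigma x_1$. This leaves the stepsizes unchanged and multiplies both the errors and the smoothing parameters by $\sigma^2$, which proves the theorem. ■
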